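\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs}
\usepackage{natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\allowdisplaybreaks

\title{Efficient inference on algorithm-agnostic variable importance\\ below the $n^{-1/4}$ rate, simultaneously over predictiveness measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The importance of a group of features can be measured by the oracle predictiveness lost when the group is withheld. The general efficiency theorem for such measures, due to Williamson, Gilbert, Simon and Carone, requires the oracle prediction function to be estimated faster than $n^{-1/4}$. For binary outcomes, we obtain its conclusion at slower rates $n^{-\rho}$, including for nonsmooth measures such as classification accuracy and the area under the ROC curve (AUC). In exchange, the true risk must have a density with some smoothness, and a stable learner that can be undersmoothed must be available. One estimator of the distribution of risk then gives efficient estimators for a whole class of predictiveness measures, with a remainder that is uniform over the class. For a Lipschitz density, $\rho>3/16$ suffices. For the AUC and a bounded density of mean-square smoothness $\beta\le 1/2$, the condition is $\rho>1/(4+4\beta)$, which is $\rho>1/6$ for a density of bounded variation. Minimax lower bounds show that these exponents cannot be lowered. In particular, for an $\alpha$-H\"older regression on $d$ features, the threshold for root-$n$ estimation of the oracle AUC is $\alpha=d/(2+4\beta)$.

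\begin{center}{\small\textbf{Keywords:} variable importance; efficiency; area under the ROC curve; higher-order debiasing.}\end{center}
\end{abstract}

\section{Introduction}\label{sec:intro}

Investigators often wish to know how much a group of features can add to the prediction of an outcome, whatever algorithm is eventually used. \citet{wgsc} formalized this question by comparing the best predictiveness attainable with and without the group. Their main result (Theorem 1, with Theorem 2 as its cross-fitted version) states that the empirical predictiveness of a fitted prediction function is an asymptotically linear and efficient estimator of oracle predictiveness. It covers $R^2$, deviance, classification accuracy and the area under the ROC curve (AUC). The bias of their estimator is bounded by the squared error of the fit, and so the fit must converge at rate $o_P(n^{-1/4})$. For an $\alpha$-H\"older regression function of $d$ features, this amounts to $\alpha>d/2$.

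Related work on nonsmooth optimal values has also relied on first-order expansions. \citet{luedtke} and \citet{whitehouse} allow the optimal decision to be non-unique, and \citet{feng} treat the multiclass analogue of the AUC. The smoothing method of \citet{whitehouse} again needs a rate faster than $n^{-1/4}$. Slower rates suffice for accuracy under a strong margin condition, which makes risks near $1/2$ unusually rare \citep{audibert}. A continuous risk distribution cannot satisfy such a condition at every threshold, and the AUC involves all thresholds.

More is known for smooth functionals, where higher-order corrections lead to the classical threshold $\alpha=d/4$, corresponding to the rate $n^{-1/6}$ \citep{birge,kerk,robins}. General constructions have recently been given by \citet{koltchinskii}, \citet{chang} and \citet{chernshi}, the last of which covers smoothed policy values. These methods are suited to $R^2$ and deviance, and we claim no novelty for the threshold in those two cases. Oracle accuracy and AUC do not have the derivatives they require.

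In this article, we show that smoothness of the \emph{distribution of the true risk} can substitute for smoothness of the predictiveness measure. This distribution is univariate, and it can be smooth when the regression function is rough. We improve the theorem of \citet{wgsc} for binary outcomes in three ways. First, any H\"older smoothness of the risk density lowers the exponent $1/4$, and the asymptotically linear expansion then holds uniformly over predictiveness measures. Second, for the AUC we obtain a lower exponent under a weaker smoothness condition, and reach $1/6$ as soon as the density has bounded variation. Third, we prove that both exponents are sharp. Our conditions are not implied by theirs, since we also ask for a learner with controlled bias and variability. Some condition beyond a convergence rate is to be expected, as first-order estimators are already optimal for quadratic functionals when only a rate is known \citep{balakrishnan}.

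Several ingredients come from earlier work. The risk distribution was proposed as a summary of predictiveness by \citet{huang}, the mixture representation of scoring rules is due to \citet{schervish}, and the aim of one estimator that can be plugged into many functionals is that of \citet{bickel}. Smoothing followed by debiasing appears in \citet{levy}, \citet{zhou} and \citet{whitehouse}. Taylor expansions with factors from independent subsamples are studied by \citet{koltchinskii}, and separately trained undersmoothed learners by \citet{newey} and \citet{mcclean}. Our truncation of products across resolutions extends a device used for cubic terms by \citet{kerk} and \citet{robins}. The lower bounds use moment-matching priors, as in \citet{lepski}.

Section~\ref{sec:vimp} expresses oracle predictiveness through the risk distribution. Section~\ref{sec:est} presents the estimator and its large-sample properties, Section~\ref{sec:sharp} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. Proofs are collected in the Supplementary Material.

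\section{Variable importance}\label{sec:vimp}

\subsection{Data structure and notation}

We observe independent copies $Z_1,\ldots,Z_n$ of $Z=(X,Y)\sim P_0$, with $Y\in\{0,1\}$. For a distribution $P$, the \emph{risk} is $\mu_P(x):=E_P(Y\mid X=x)$, and $G_P$ is the distribution function of $\mu_P(X)$. A subscript $0$ refers to $P_0$, and $Ph:=\int h\,dP$. Suprema over $x$ are taken over the support of $X$.

We write $\|\cdot\|_{q,P_0}$ for the $L_q(P_0)$ norm, $\|\cdot\|_2$ for the Lebesgue $L_2$ norm on $\mathbb R$, and $\|\zeta\|_{(q)}:=(E|\zeta|^q)^{1/q}$ for a random variable $\zeta$. The H\"older space $C^\beta$ consists of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the highest being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$. For $0\le\beta\le1/2$, the Nikolskii space $N^\beta$ has norm
\[
\|w\|_{N^\beta}:=\|w\|_2+\sup_{x\ne0}|x|^{-\beta}\|w(\cdot+x)-w\|_2 .
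\]
Every compactly supported function of bounded variation belongs to $N^{1/2}$. For a function $\varphi$ on $\mathbb R$, we set $\varphi_\lambda:=\lambda^{-1}\varphi(\cdot/\lambda)$.

\subsection{Oracle predictiveness and the distribution of risk}

Let $V(f,P)$ be the predictiveness of a prediction function $f$ under $P$, and let $f_P$ maximize it. The oracle predictiveness is $v_0:=V(f_{P_0},P_0)$. If $v_{0,s}$ is the same quantity with the features indexed by $s$ removed, their importance is $\psi_{0,s}:=v_0-v_{0,s}$. We study $v_0$; results for $v_{0,s}$ follow on replacing $X$ by the remaining features $X_{-s}$.

Suppose that $V(f,P)$ depends only on the law of $(f(X),Y)$, and that $f_P$ can be taken to be a function of $\mu_P$. Since $G_P$ determines the law of $(\mu_P(X),Y)$, there is a functional $\Phi$ with
\[
V(f_P,P)=\Phi(G_P).
\]
Our estimator of $G_0$ need not be monotone. We therefore extend $\Phi$ to the set $\mathcal G$ of right-continuous functions of bounded variation that equal $0$ on $(-\infty,-1)$ and $1$ on $[2,\infty)$.

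\subsection{Examples of predictiveness measures}\label{sec:examples}

The first four examples are those of \citet{wgsc}. We write $\pi:=\int v\,dG(v)$, assume that $0<\pi_0<1$, and define $\Phi$ arbitrarily where a denominator vanishes.

\medskip\noindent\emph{Example 1: $R^2$}\\
Here $\Phi(G)=\{\int v^2dG(v)-\pi^2\}/\{\pi(1-\pi)\}$.

\medskip\noindent\emph{Example 2: deviance}\\
Here $\Phi(G)=1-\int H\,dG/H(\pi)$, with $H(v):=v\log v+(1-v)\log(1-v)$. We assume that the risk lies in $[c,1-c]$ for a known $c>0$, and modify $H$ outside $[c/2,1-c/2]$ to make it smooth on $\mathbb R$.

\medskip\noindent\emph{Example 3: classification accuracy}\\
Here $\Phi(G)=\int\max(v,1-v)\,dG(v)$.

\medskip\noindent\emph{Example 4: area under the ROC curve}\\
We count ties as one half, which is immaterial when $G_P$ is continuous. For independent risks $T_1,T_2\sim G$, the oracle AUC is $E\max\{T_1(1-T_2),T_2(1-T_1)\}/\{2\pi(1-\pi)\}$. Hence
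\[
\Phi(G)=\frac12+\frac{\Theta(G)}{2\pi(1-\pi)},\qquad \Theta(G):=\int G(t)\{1-G(t)\}\,dt .
\]

\noindent\emph{Example 5: expected payoff}\\
Let $V(f,P)=E_PS(Y,f(X))$ for a bounded payoff $S$ and an arbitrary set of actions. Then $\Phi(G)=\int g\,dG$, where $g(v):=\sup_a\{vS(1,a)+(1-v)S(0,a)\}$ is convex and Lipschitz. This covers all bounded proper scoring rules. The payoff $(y-t)a$ with $a\in\{0,1\}$ gives the oracle net benefit at cost $t$,
\[
N_0(t):=\int(v-t)_+\,dG_0(v).
\]

\section{Estimation and inference}\label{sec:est}

\subsection{Plug-in estimation}\label{sec:plugin}

We construct an estimator $G_n$ of $G_0$ and set $v_n:=\Phi(G_n)$. For a smooth function $g$, the integral $\int g\,dG_0$ can be expanded around a pilot estimator of $\mu_0$ in powers of the pilot's error. We estimate each power by products of independently trained fits. Low bias calls for undersmoothed fits, but a product of several such fits is too variable. We therefore split each fit into increments across resolutions, and keep only those products whose total resolution is moderate.

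Two learners are used. The \emph{pilot} takes values in $[0,1]$ and converges at rate $n^{-\rho}$, where $1/6<\rho<1/2$. The \emph{tunable learner} has a resolution parameter $m$, such as a number of cells. Put $m_l:=2^ln^{1-2\rho}$, and let $L$ be the largest integer with $m_L\le n/\log^2n$. The tuning constants are $\theta\in(0,\rho)$, an integer $J\ge\max\{2,1/(2\rho-2\theta)\}$, and $\tau_2,\ldots,\tau_J\ge0$. The bandwidth is $\lambda:=n^{-\theta}$. The kernel $\kappa$ is even, infinitely differentiable and supported in $[-1,1]$, with integral one. Its moments of orders $1,\ldots,\lceil\beta\rceil+2$ vanish, where $\beta$ is the smoothness index in the conditions below.

Divide the data into $K:=J+2$ equal folds. We assume that $K$ divides $n$, since discarding fewer than $K$ observations affects none of the results. Fix a fold $k$, with empirical distribution $P_{k,n}$. On one of the other folds, fit the pilot $\mu_{k,n}$. On the $i$th of the remaining $J$ folds, fit the tunable learner at each resolution $m_l$, $0\le l\le L$, and call the result $\hat\mu_{i,l}$. Set $\hat\mu_{i,-1}:=\mu_{k,n}$ and $\Delta_{i,l}:=\hat\mu_{i,l}-\hat\mu_{i,l-1}$.

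For a tuple $\bm l$, let $|\bm l|$ be the sum of its entries, $l^*$ its largest entry, and $c(\bm l)$ the number of entries equal to $l^*$. Let $\Lambda_j:=\{\bm l\in\{0,\ldots,L\}^{j-1}:|\bm l|\le\tau_j\log_2n\}$. Define $R_0:=1$, $R_1(z):=y-\mu_{k,n}(x)$ and, for $2\le j\le J$,
\begin{equation}\label{eq:R}
R_j(z):=j\sum_{\bm l\in\Lambda_j}\left\{\prod_{i=1}^{j-1}\Delta_{i,l_i}(x)\right\}\left\{y-\hat\mu_{j,l^*}(x)+\frac{\Delta_{j,l^*}(x)}{1+c(\bm l)}\right\}.
\end{equation}
This is a nearly unbiased estimator of $\{\mu_0(x)-\mu_{k,n}(x)\}^j$. Finally, put
\begin{equation}\label{eq:T}
T_{k,n}(g):=\sum_{j=0}^J\frac1{j!}P_{k,n}\{(g^{(j)}\circ\mu_{k,n})R_j\},\qquad
G_{k,n}(t):=\int_{-\infty}^tT_{k,n}\{\kappa_\lambda(\cdot-t')\}\,dt'.
\end{equation}
Then $G_{k,n}\in\mathcal G$, and $\int g\,dG_{k,n}=T_{k,n}(g*\kappa_\lambda)$ for locally bounded measurable $g$. Algorithm~\ref{alg} lists the steps.

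\begin{algorithm}[ht]
\caption{Cross-fitted estimation of oracle predictiveness $v_0$}\label{alg}
\begin{algorithmic}[1]
\State divide the data into $K=J+2$ equal folds;
\For{$k=1,\ldots,K$}
\State fit the pilot and $J$ copies of the tunable learner on the folds other than $k$, one fold each;
\State compute $R_0,\ldots,R_J$ on fold $k$, and obtain $G_{k,n}$ from \eqref{eq:T};
\EndFor
\State return $G_n:=K^{-1}\sum_kG_{k,n}$, $v_n:=\Phi(G_n)$ and $N_n(t):=\int(v-t)_+\,dG_n(v)$.
\end{algorithmic}
\end{algorithm}

\subsection{Large-sample properties}\label{sec:inf}

Put $\gamma:=\rho/(1-2\rho)$, so that $\rho=1/4$ corresponds to $\gamma=1/2$ and $\rho=1/6$ to $\gamma=1/4$. Conditions (A) concern the measure and the population. Conditions (B) concern the learners, trained on $n/K$ observations. There, $\hat\mu^m$ is the tunable learner at resolution $m$, and the bounds are required uniformly over $n^{1-2\rho}\le m\le n/\log^2n$.

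\begin{enumerate}
\item[(A1)] (\emph{differentiability}) There are a constant $C$ and a $C$-Lipschitz function $g_0$, whose second distributional derivative $\nu_0$ is a signed measure on $[-1,2]$ of total variation at most $C$, such that
\[
\left|\Phi(G)-\Phi(G_0)-\int g_0\,d(G-G_0)\right|\le C\|G-G_0\|_2^2
\]
for all $G\in\mathcal G$ with $\|G-G_0\|_2\le1/C$.
\item[(A2)] (\emph{H\"older smoothness}) $G_0$ has a density $p_0\in C^\beta(\mathbb R)$, where $\beta>0$.
\item[(A2')] (\emph{mean-square smoothness}) $G_0$ has a bounded density $p_0\in N^\beta$ and $\nu_0$ has a density $w_0\in N^\beta$, where $0<\beta\le1/2$.
\item[(B1)] (\emph{rate of convergence}) $\|\mu_{k,n}-\mu_0\|_\infty=O_P(n^{-\rho})$.
\item[(B2)] (\emph{bias}) $\sup_x|E\hat\mu^m(x)-\mu_0(x)|\le Cm^{-\gamma}$ for some constant $C$.
\item[(B3)] (\emph{stability}) For each $q\ge2$ there is a constant $C_q$ such that, for all $x$ and all square-integrable functions $h$ of $X$,
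\[
\|\hat\mu^m(x)-E\hat\mu^m(x)\|_{(q)}\le C_q(m/n)^{1/2},\qquad
\|P_0\{h(\hat\mu^m-E\hat\mu^m)\}\|_{(q)}\le C_qn^{-1/2}\|h\|_{2,P_0}.
\]
\end{enumerate}

With $g_0'$ denoting the left derivative, define
\[
\phi_0(z):=g_0(\mu_0(x))+g_0'(\mu_0(x))\{y-\mu_0(x)\}-\int g_0\,dG_0,\qquad
\gamma^*(\beta):=\sup_{j=2,3,\ldots}\frac{1+\beta/j}{2+2\beta+1/(j-1)} .
\]

\begin{thm}\label{thm:all}
Suppose that (A2) and (B1)--(B3) hold with $\gamma>\gamma^*(\beta)$. Take $\theta$ larger than, and sufficiently close to, $\theta_*:=1/(4+2\beta)$, and take $\tau_j:=\theta_*+2(j-1)(\rho-\theta)$. Then
\begin{equation}\label{eq:unif}
\sup_{t\in[-1,2]}\left|N_n(t)-\frac1n\sum_{i=1}^n(Y_i-t)I\{\mu_0(X_i)>t\}\right|=o_P(n^{-1/2}).
\end{equation}
Moreover, for every predictiveness measure satisfying (A1),
\begin{equation}\label{eq:al}
v_n-v_0=\frac1n\sum_{i=1}^n\phi_0(Z_i)+o_P(n^{-1/2}),
\end{equation}
and the supremum of the remainder over all measures with the same constant in (A1) is also $o_P(n^{-1/2})$. The function $\phi_0$ is the nonparametric efficient influence function of $P\mapsto V(f_P,P)$ at $P_0$, so that $v_n$ is efficient.
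\end{thm}

For every $\beta>0$, we have $1/4<\gamma^*(\beta)<1/2$, so the theorem always admits rates slower than $n^{-1/4}$. For $\beta\ge1$, the supremum is attained at $j=2$ (Section~\ref{sec:gamma}), and the condition becomes $\rho>(2+\beta)/(10+6\beta)$.

The measure $\nu_0$ describes the weight that a predictiveness measure gives to each risk threshold. When this weight is spread out, as it is for the AUC, still slower rates are allowed.

\begin{thm}\label{thm:auc}
Suppose that (A1), (A2') and (B1)--(B3) hold, with (B3) needed only for $q=2$. Take any $\theta\in(0,\rho)$ and $\tau_j:=1/2-\rho$. Then
\[
v_n-v_0=\frac1n\sum_{i=1}^n\phi_0(Z_i)+o_P(n^{-1/2})+O_P(n^{-(2+2\beta)\theta}).
\]
In particular, if $\rho>1/(4+4\beta)$, then for any $\theta$ strictly between these two numbers, \eqref{eq:al} holds and $v_n$ is efficient.
\end{thm}

Condition (A1) holds in Examples 1--5, with a common constant for all payoffs bounded by one. In Examples 1, 2 and 4, the requirement on $w_0$ in (A2') holds whenever that on $p_0$ does (Section~\ref{sec:verify}). Condition (A2') allows the density to jump, as it often does at the ends of its support. Conditions (B2) and (B3) describe a learner with $m$ effective parameters whose linear functionals fluctuate at the parametric rate. Balancing its bias and standard deviation gives the rate $n^{-\rho}$ of (B1), so these conditions do not presuppose a faster estimator of $\mu_0$. Table~\ref{tab} compares the resulting thresholds.

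\begin{table}[ht]
\centering
\caption{Values that $\rho$, or $\alpha/d$ in the H\"older model of Section~\ref{sec:sharp}, must exceed. The first row is the result of \citet{wgsc}.}\label{tab}
\begin{tabular}{llcc}
\toprule
Measure & Condition on the risk & $\rho$ & $\alpha/d$\\
\midrule
Accuracy or AUC & margin condition & $1/4$ & $1/2$\\
All, simultaneously & Lipschitz density & $3/16$ & $3/10$\\
All, simultaneously & density in $C^\beta$, $\beta\ge1$ & $(2+\beta)/(10+6\beta)$ & $(2+\beta)/(6+4\beta)$\\
AUC & bounded density in $N^\beta$ & $1/(4+4\beta)$ & $1/(2+4\beta)$\\
AUC & density of bounded variation & $1/6$ & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Inference on variable importance}

Suppose that the conditions of either theorem also hold for $X_{-s}$, and mark the corresponding objects with a subscript $s$. Then $v_n-v_{n,s}$ is an efficient estimator of $\psi_{0,s}$, with influence function $\phi_0-\phi_{0,s}$. Estimating its variance needs no debiasing. Any bounded, $L_2(P_0)$-consistent estimator of this function can be squared and averaged over held-out folds, and Wald intervals follow when the variance is positive. If the importance may be zero, the two terms can be estimated on separate halves of the data, as proposed by \citet[Section 3.4]{wgsc}.

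Under Theorem~\ref{thm:all}, one can also study importance across measures. The functions in \eqref{eq:unif} form a Donsker class, so $n^{1/2}\{(N_n-N_{n,s})-(N_0-N_{0,s})\}$ converges weakly to a Gaussian process in $\ell^\infty[0,1]$. In Example 5, $\psi_{0,s}=\int(N_0-N_{0,s})\,d\nu_0$ with $\nu_0\ge0$. A confidence band for this one curve therefore gives simultaneous intervals for importance under every bounded payoff, including one chosen after seeing the data.

\section{Sharpness of the rate conditions}\label{sec:sharp}

Let $\mathcal H$ be the following model, indexed by $\alpha>0$, $d\ge1$ and a constant $C$. The features are $X=(U,W)\in[0,1]^d\times[0,1]$, the density of $U$ lies in $[1/C,C]$, and
\[
\mu_P(u,w)=w+\eta_P(u)\in[1/C,1-1/C],\qquad\|\eta_P\|_{C^\alpha}\le C .
\]
The offset $W$ can be thought of as an existing risk score, and $W=0$ gives the usual H\"older model. The feature distribution is unknown and need not be smooth.

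\begin{prop}\label{prop}
On $\mathcal H$, piecewise polynomial regression provides learners that satisfy (B1)--(B3), uniformly over the model, for every $\rho<\alpha/(2\alpha+d)$.
\end{prop}

Let $\mathcal H_2^\beta$ be the submodel in which $W=0$ and the risk density $p$ satisfies $\|p\|_\infty+\|p\|_{N^\beta}\le C$. Let $\mathcal H_\infty^\beta$ be the submodel of $\mathcal H$ in which $\|p\|_{C^\beta}\le C$. The bounds in our proofs depend on $P_0$ only through the constants in the conditions. Thus \eqref{eq:al} holds uniformly on $\mathcal H^\beta_\infty$ when $\alpha/d>\gamma^*(\beta)$. For the AUC and $0<\beta\le1/2$, it holds uniformly on $\mathcal H_2^\beta$ when $\alpha/d>1/(2+4\beta)$.

We call the rate $n^{-a}$ \emph{unattainable} on a model if
\[
\liminf_{n\to\infty}\,\inf_{\hat v}\,\sup_P\,P\{|\hat v-\Phi(G_P)|>n^{-a}\}\ge1/2,
\]
where $\hat v$ ranges over all estimators and $P$ over the model.

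\begin{thm}\label{thm:lower}
Let $C$ be large enough, depending only on $\alpha$, $\beta$ and $d$.
\begin{enumerate}
\item[(a)] For the AUC and $0\le\beta\le1/2$, the rate $n^{-a}$ is unattainable on $\mathcal H_2^\beta$ whenever
$(2+2\beta)\alpha/(2\alpha+d)<a<1/2$.
\item[(b)] For classification accuracy and $\beta>0$, if $\alpha/d<\gamma^*(\beta)$, then $n^{-a}$ is unattainable on $\mathcal H_\infty^\beta$ for some $a<1/2$.
\end{enumerate}
\end{thm}

Hence the thresholds of Theorems~\ref{thm:all} and \ref{thm:auc} cannot be lowered by any estimator. Part (a) with $\beta=0$ shows that smoothness of the risk density cannot be dispensed with: a bounded density implies the margin condition of \citet{wgsc}, and does not by itself allow an exponent below $1/4$. For $d/4<\alpha<d/(2+4\beta)$ and $\beta>0$, part (a) and Theorem~\ref{thm:auc} also identify the minimax exponent for the oracle AUC as $(2+2\beta)\alpha/(2\alpha+d)$.

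\section{Discussion}\label{sec:disc}

We have shown that efficient inference on variable importance remains possible at regression rates slower than $n^{-1/4}$, simultaneously over smooth and nonsmooth measures, and we have determined how much slower the rate may be. The influence function is unchanged, so the weaker rate condition has no first-order cost.

The results have limitations. We have treated binary outcomes and measures determined by the risk distribution, whereas the framework of \citet{wgsc} is more abstract. The tuning uses lower bounds on $\rho$ and $\beta$, and we have not addressed adaptation or the case of equality at the thresholds. The lower bound for the AUC holds in the usual H\"older model, but that for accuracy uses the offset. Finally, the number of folds can be large near the thresholds, and we have not studied finite-sample performance.

\newpage
\section*{SUPPLEMENTARY MATERIAL}

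\section{Proof of theorems}

\subsection{Preliminary bounds}\label{sec:prelim}

Here we assume (B1)--(B3) and that $p_0$ is bounded. Since $K$ is fixed, it suffices to treat one fold $k$. Write $\epsilon:=n^{-\rho}$, $\tilde\mu:=\mu_{k,n}$ and $e:=\mu_0-\tilde\mu$. By (B1), the event $\|e\|_\infty\le C_0\epsilon$ has probability arbitrarily close to one for large $C_0$. We work conditionally on the pilot, on this event, and with $n$ so large that $C_0\epsilon\le\lambda$. Then
\begin{equation}\label{eq:small}
P_0\{|\tilde\mu(X)-t|\le\lambda\}\le4\|p_0\|_\infty\lambda\qquad\text{for all }t.
\end{equation}
Constants $C$ and $c>0$ may change between occurrences. The symbol $\lesssim$ means inequality up to a constant times a power of $\log n$. For $2\le j\le J$, put
\[
D_j:=\epsilon^jn^{-\gamma\tau_jj/(j-1)}+\epsilon^{j-2}n^{-2\gamma},\qquad S_j:=\epsilon^{j-1}n^{\tau_j/2}.
\]

\begin{lemma}\label{lem:R}
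Let $2\le j\le J$, $q\ge2$, and let $h$ be a bounded function of $x$ that may depend on the pilot. Then
\begin{align}
|EP_{k,n}(hR_j)-P_0(he^j)|&\lesssim D_j\|h\|_{1,P_0},\label{eq:bias}\\
\|P_{k,n}(hR_j)-EP_{k,n}(hR_j)\|_{(q)}&\lesssim S_j\left(n^{-1/2}\|h\|_{2,P_0}+n^{-1+1/q}\|h\|_\infty\right).\label{eq:noise}
\end{align}
For $q=2$, the last term can be omitted, and (B3) is used only with $q=2$.
\end{lemma}

\begin{proof}
Let $\delta_l:=E\Delta_{i,l}$ for $0\le l\le L$, which does not depend on $i$, and let $\delta_{L+1}:=\mu_0-E\hat\mu_{i,L}$. Then $e=\sum_{l=0}^{L+1}\delta_l$. Since $m_l^{-\gamma}=\epsilon2^{-\gamma l}$ and $m_l/n=\epsilon^22^l$, conditions (B2) and (B3) give
\begin{equation}\label{eq:incr}
\|\delta_l\|_\infty\le C\epsilon2^{-\gamma l}\quad(l\le L+1),\qquad\sup_x\|\Delta_{i,l}(x)\|_{(q)}\le C\epsilon2^{l/2}\quad(l\le L).
\end{equation}
By independence of the folds,
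\[
E\{R_j(Z)\mid X=\cdot\,\}=j\sum_{\bm l\in\Lambda_j}\Big(\prod_{i<j}\delta_{l_i}\Big)\Big\{\sum_{l>l^*}\delta_l+\frac{\delta_{l^*}}{1+c(\bm l)}\Big\}.
\]
Call a tuple in $\{0,\ldots,L+1\}^j$ \emph{retained} if deleting one of its largest entries leaves an element of $\Lambda_j$. The display equals the sum of $\prod_{i\le j}\delta_{l_i}$ over retained tuples. Indeed, the factor $j$ counts the positions at which a largest entry can be inserted, and a tuple whose maximum occurs $c'$ times arises from $c'$ insertions, each with weight $1/c'$.

The sum over all tuples is $e^j$. If a tuple is not retained, then either two of its entries equal $L+1$, or its $j-1$ smallest entries sum to more than $\tau_j\log_2n$. In the first case, its product is at most $C\epsilon^{j-2}m_{L+1}^{-2\gamma}\lesssim\epsilon^{j-2}n^{-2\gamma}$ in absolute value. In the second, all $j$ entries sum to more than $\{j/(j-1)\}\tau_j\log_2n$, and the product is at most $C\epsilon^jn^{-\gamma\tau_jj/(j-1)}$. There are $(L+2)^j\lesssim1$ tuples, which proves \eqref{eq:bias}.

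The last factor in \eqref{eq:R} has bounded $q$th moment. Hence independence and \eqref{eq:incr} give $\sup_z\|R_j(z)\|_{(q)}\lesssim S_j$. Conditionally on all training folds, Rosenthal's inequality bounds the $q$th absolute moment of $(P_{k,n}-P_0)(hR_j)$ by
\[
C\{n^{-1}P_0(h^2R_j^2)\}^{q/2}+Cn^{1-q}P_0|hR_j|^q,
\]
and only the first term is needed for $q=2$. Taking expectations and using Minkowski's integral inequality shows that $\|(P_{k,n}-P_0)(hR_j)\|_{(q)}$ satisfies the bound in \eqref{eq:noise}.

It remains to bound the fluctuation of $P_0(hR_j)$. The summand indexed by $\bm l$ is $jP_0(hF_1\cdots F_j)$, where $F_i:=\Delta_{i,l_i}$ for $i<j$ and $F_j:=\mu_0-\hat\mu_{j,l^*}+\Delta_{j,l^*}/\{1+c(\bm l)\}$. These random functions are independent, and their means satisfy $\|\bar F_i\|_\infty\le C\epsilon$. Write
\[
\prod_{i\le j}F_i-\prod_{i\le j}\bar F_i=\sum_{i\le j}W_i(F_i-\bar F_i),\qquad W_i:=\prod_{r<i}F_r\prod_{r>i}\bar F_r .
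\]
The function $W_i$ is independent of $F_i$ and never contains the random factor $F_j$. Thus $\sup_x\|W_i(x)\|_{(q)}\le C\epsilon^{j-1}2^{|\bm l|/2}\le CS_j$. The second part of (B3), applied conditionally on $W_i$, and Minkowski's integral inequality give
\[
\|P_0\{hW_i(F_i-\bar F_i)\}\|_{(q)}\le Cn^{-1/2}S_j\|h\|_{2,P_0}.
\]
Summing over $i$ and $\bm l$ proves \eqref{eq:noise}.
\end{proof}

Let $g$ be smooth with $\|g^{(J+1)}\|_\infty\le C\lambda^{-J-1}$, and set $h_j:=g^{(j)}\circ\tilde\mu$. The remainder in the order-$J$ Taylor expansion of $g(\mu_0)$ around $\tilde\mu$ is $O\{(\epsilon/\lambda)^{J+1}\}=o(n^{-1/2})$ by the choice of $J$. Therefore, uniformly in such $g$,
\begin{equation}\label{eq:dec}
T_{k,n}(g)-\int g\,dG_0=(P_{k,n}-P_0)(h_0+h_1R_1)+\sum_{j=2}^J\frac{r_j+\zeta_j}{j!}+o(n^{-1/2}),
\end{equation}
where $r_j$ and $\zeta_j$ are the bias and the centered variable bounded in \eqref{eq:bias} and \eqref{eq:noise}, with $h=h_j$.

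We first apply this to $g=I_{(-\infty,t]}*\kappa_\lambda$. For $j\ge1$, we have $|h_j|\le C\lambda^{-j}I\{|\tilde\mu-t|\le\lambda\}$, so \eqref{eq:small} gives $\|h_j\|_{1,P_0}\le C\lambda^{1-j}$ and $\|h_j\|_{2,P_0}\le C\lambda^{1/2-j}$. Integrating the mean squared error over $t\in[-1,2]$ yields
\begin{equation}\label{eq:G}
\left(E\|G_{k,n}-G_0*\kappa_\lambda\|_2^2\right)^{1/2}\lesssim(n\lambda)^{-1/2}+\sum_{j=2}^J\left(\lambda^{1-j}D_j+n^{-1/2}\lambda^{1/2-j}S_j\right).
\end{equation}

Next we identify the leading term. A function $g_0$ of the kind described in (A1) can be written as
\begin{equation}\label{eq:mix}
g_0(v)=c_0+c_1v+\int(v-t)_+\,d\nu_0(t).
\end{equation}

\begin{lemma}\label{lem:first}
For $g=g_0*\kappa_\lambda$, we have $(P_{k,n}-P_0)(h_0+h_1R_1)=P_{k,n}\phi_0+o_P(n^{-1/2})$, uniformly over all $g_0$ of the form \eqref{eq:mix} with $\nu_0$ supported in $[-1,2]$ and of total variation at most $C$.
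\end{lemma}

\begin{proof}
By \eqref{eq:mix}, the function $h_0+h_1R_1-\phi_0$ equals a constant plus $\iint\kappa_\lambda(t'-t)f_{t,t'}\,dt'\,d\nu_0(t)$, where
\[
f_{t,t'}(z):=(y-t')I\{\tilde\mu(x)>t'\}-(y-t)I\{\mu_0(x)>t\}.
\]
For $t\in[-1,2]$ and $|t-t'|\le\lambda$, we have $|f_{t,t'}|\le\lambda+2I\{|\mu_0-t|\le2\lambda\}$, so $P_0f_{t,t'}^2\le C\lambda$. These functions are built from two nested families of sets and bounded affine functions. Their $L_2(Q)$ covering numbers are therefore polynomial, uniformly in $Q$ and in the pilot.

For a bounded class with this property and second moments at most $\sigma^2\le1$, the expected supremum of $|(P_{k,n}-P_0)f|$ is at most $C\sigma\{\log(2/\sigma)/n\}^{1/2}+C\log(2/\sigma)/n$ \citep[Corollary 5.1]{cck}. With $\sigma^2=C\lambda$, this is $o(n^{-1/2})$.
\end{proof}

Finally, to describe the smoothing bias, let $\omega(v):=\int(v-x)_+\kappa(x)\,dx-v_+$. This function is even, Lipschitz and supported in $[-1,1]$. Its second derivative is $\kappa$ minus the unit mass at zero. Integration by parts then shows that $\omega$ and $\omega'$ are orthogonal to polynomials of degree at most $\lceil\beta\rceil$. We have
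\begin{equation}\label{eq:smooth}
g_0*\kappa_\lambda-g_0=\lambda^2\,\nu_0*\omega_\lambda,\qquad G_0*\kappa_\lambda-G_0=\lambda\,p_0*(\omega')_\lambda .
\end{equation}
By Taylor's theorem under (A2), or Minkowski's inequality under (A2'), it follows that
\begin{equation}\label{eq:Gbias}
\|G_0*\kappa_\lambda-G_0\|_2\le C\lambda^{1+\beta}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:all}}

\emph{Choice of tuning.} Letting $j\to\infty$ and taking $j=2$ in the definition of $\gamma^*(\beta)$ show, respectively, that $\rho>\theta_*$ and $\gamma>1/4$. With the stated $\tau_j$,
\[
\lambda^{3/2-j}S_j=n^{-(\theta-\theta_*)/2},\qquad\lambda^{2-j}D_j\le n^{-a_j(\theta)}+n^{-2\gamma},
\]
where $a_j(\theta):=2\theta+j(\rho-\theta)(1+2\gamma)+\gamma\theta_*j/(j-1)$. Using $\rho(1+2\gamma)=\gamma$, we find
\[
a_j(\theta_*)-\frac12=j\theta_*\left[\gamma\left(2+2\beta+\frac1{j-1}\right)-\left(1+\frac\beta j\right)\right]>0 .
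\]
Also, $a_j(\theta)\to\infty$ as $j\to\infty$, uniformly for $\theta$ near $\theta_*$. Hence $a_j(\theta)>1/2$ for all $j\ge2$ at once if $\theta\in(\theta_*,\min\{\rho,1/4\})$ is close enough to $\theta_*$. For such $\theta$ there is $c>0$ with
\begin{equation}\label{eq:tune}
\lambda^{2-j}D_j+n^{-1/2}\lambda^{3/2-j}S_j\le Cn^{-1/2-c},\qquad2\le j\le J.
\end{equation}

\emph{Uniform expansion.} Apply \eqref{eq:dec} to $g=(\cdot-t)_+*\kappa_\lambda$. For $j\ge2$, we have $h_j=\lambda^{1-j}\kappa^{(j-2)}\{(\tilde\mu-t)/\lambda\}$. By \eqref{eq:small}, its $L_1(P_0)$, $L_2(P_0)$ and supremum norms are at most $C\lambda^{2-j}$, $C\lambda^{3/2-j}$ and $C\lambda^{1-j}$. For $\partial_th_j$, these bounds are multiplied by $\lambda^{-1}$. For $q\ge4$, Lemma~\ref{lem:R} and \eqref{eq:tune} thus give, uniformly in $t$,
\[
|r_j(t)|+\|\zeta_j(t)\|_{(q)}+\lambda\|\zeta_j'(t)\|_{(q)}\lesssim n^{-1/2-c}.
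\]
Since $\zeta_j$ vanishes outside $[-1,2]$, we have $\sup_t|\zeta_j(t)|^q\le q\int_{-1}^2|\zeta_j|^{q-1}|\zeta_j'|$. H\"older's inequality yields $\|\sup_t|\zeta_j(t)|\|_{(q)}\lesssim\lambda^{-1/q}n^{-1/2-c}$, which is $o(n^{-1/2})$ for large $q$.

By \eqref{eq:smooth} and (A2), $\int g\,dG_0-N_0(t)=\lambda^2(p_0*\omega_\lambda)(t)=O(\lambda^{2+\beta})$ uniformly in $t$. This is $o(n^{-1/2})$ because $\theta>\theta_*$. Applying Lemma~\ref{lem:first} and averaging over folds proves \eqref{eq:unif}.

\emph{Asymptotic linearity.} By construction, $\int dG_n=1$ and $\int v\,dG_n(v)=n^{-1}\sum_iY_i$. Integrating \eqref{eq:unif} against $\nu_0$ and using \eqref{eq:mix} gives
\[
\int g_0\,d(G_n-G_0)=\frac1n\sum_{i=1}^n\phi_0(Z_i)+o_P(n^{-1/2}),
\]
with a remainder at most $C$ times the supremum in \eqref{eq:unif}. Since $\lambda\ge n^{-1/4}$, \eqref{eq:tune} shows that the right side of \eqref{eq:G} is smaller than $n^{-1/4}$ by a power of $n$. Also $\lambda^{1+\beta}\le\lambda^{1+\beta/2}=o(n^{-1/4})$. Hence $\|G_n-G_0\|_2^2=o_P(n^{-1/2})$, and (A1) gives \eqref{eq:al} with the stated uniformity.

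\emph{Efficiency.} Let $h$ be a bounded function of $z$ with mean zero, and let $dP_\varepsilon:=(1+\varepsilon h)\,dP_0$. Uniformly in $x$,
\[
\mu_{P_\varepsilon}(x)=\mu_0(x)+\varepsilon E_0[\{Y-\mu_0(X)\}h(Z)\mid X=x]+O(\varepsilon^2).
\]
Because $p_0$ is bounded, $\|G_{P_\varepsilon}-G_0\|_\infty=O(\varepsilon)$, and the remainder in (A1) is $O(\varepsilon^2)$. The Lipschitz function $g_0$ is differentiable at $\mu_0(X)$ almost surely. By dominated convergence, the derivative of $P_\varepsilon(g_0\circ\mu_{P_\varepsilon})$ at zero is $P_0(\phi_0h)$. Bounded scores are dense among mean-zero functions in $L_2(P_0)$, so $\phi_0$ is the efficient influence function. \qed

\subsection{Proof of Theorem \ref{thm:auc}}

Now $\gamma\tau_j=\rho/2$, and $2\gamma>3\rho$ because $\rho>1/6$. Therefore
\[
D_2\le2\epsilon^3,\qquad D_j\le2\epsilon^{j+1/2},\qquad S_j=n^{1/4}\epsilon^{j-1/2}.
\]
It follows that, for some $c>0$,
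\begin{equation}\label{eq:tune2}
\lambda^{1-j}D_j+n^{-1/2}\lambda^{1/2-j}S_j\le2\epsilon^{3/2}+n^{-1/4}(\epsilon/\lambda)^{j-1/2}\le Cn^{-1/4-c}.
\end{equation}
By \eqref{eq:G}, \eqref{eq:Gbias} and $\theta<1/2$, the remainder in (A1) is $o_P(n^{-1/2})+O(\lambda^{2+2\beta})$. It remains to study $\int g_0\,dG_{k,n}=T_{k,n}(g)$, where $g:=g_0*\kappa_\lambda$.

\emph{Smoothing bias.} Since $\omega$ is even with integral zero, \eqref{eq:smooth} gives
\[
\int(g-g_0)\,dG_0=-\frac{\lambda^2}2\int\omega_\lambda(x)\int\{w_0(t+x)-w_0(t)\}\{p_0(t+x)-p_0(t)\}\,dt\,dx .
\]
By the Cauchy--Schwarz inequality and (A2'), this is $O(\lambda^{2+2\beta})$.

\emph{The term $j=2$.} We have $g''=w_0*\kappa_\lambda$, so $g''(v)^2\le C\lambda^{-1}\int_{|t-v|\le\lambda}w_0(t)^2dt$. By \eqref{eq:small}, $\|h_2\|_{2,P_0}\le C$. Lemma~\ref{lem:R} then gives $|r_2|+\|\zeta_2\|_{(2)}\lesssim\epsilon^3+n^{-1/4}\epsilon^{3/2}$, which is smaller than $n^{-1/2}$ by a power of $n$.

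\emph{The terms $j\ge3$.} Here $g^{(j)}=\lambda^{2-j}w_0*(\kappa^{(j-2)})_\lambda$, and $\kappa^{(j-2)}$ has integral zero. Subtracting from $w_0$ its average over $[v-\lambda,v+\lambda]$ and using Jensen's inequality, we obtain
\[
g^{(j)}(v)^2\le C\lambda^{2-2j}\int_{|x|\le2\lambda}\int_{|t-v|\le\lambda}\{w_0(t+x)-w_0(t)\}^2\,dt\,dx .
\]
By \eqref{eq:small} and (A2'), $\|h_j\|_{1,P_0}\le\|h_j\|_{2,P_0}\le C\lambda^{2+\beta-j}$. Lemma~\ref{lem:R} and \eqref{eq:tune2} give
\[
|r_j|+\|\zeta_j\|_{(2)}=\lambda^{1+\beta}\,o(n^{-1/4})\le\lambda^{2+2\beta}+o(n^{-1/2}).
\]
The expansion follows from \eqref{eq:dec} and Lemma~\ref{lem:first} on averaging over folds. The efficiency argument for Theorem~\ref{thm:all} used only (A1) and boundedness of $p_0$, so it applies here as well. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Both parts perturb the regression function at random on small cubes. The perturbed risk density must remain smooth. We arrange this by choosing the feature distribution on the other cubes so as to cancel the average roughness.

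Fix an integer $j\ge2$. Let $\Pi_0$ and $\Pi_1$ be the equal mixtures of the point mass at zero with the densities $1/2$ and $(1+\mathsf P_j)/2$ on $[-1,1]$, where $\mathsf P_j$ is the $j$th Legendre polynomial. Their moments agree below order $j$ and differ at order $j$. In this subsection, $E_\iota$ denotes expectation over independent $\xi_1,\ldots,\xi_M\sim\Pi_\iota$, for $\iota=0,1$.

Partition $[0,1]^d$ into $m$ congruent cubes, of which $Q_1,\ldots,Q_M$ are called \emph{active}. Fix a nonzero smooth function $B$ with values in $[0,1]$ and compact support in $(0,1)^d$, and let $B_i$ be its copy rescaled to $Q_i$. Consider a feature distribution, not depending on $\xi$, under which $U$ has density at most $2$. For a function $\mu_*$ with values in $[1/5,4/5]$ and an amplitude $b\to0$, let $P_\xi$ have regression function
\[
\mu_\xi(x):=\mu_*(x)+b\sum_{i=1}^M\xi_iB_i(u).
\]
Write $G_\xi$ and $p_\xi$ for the risk distribution and density, and $v_\xi$ for the oracle AUC or accuracy.

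\begin{lemma}\label{lem:test}
Suppose that $M\ge1$ and $M(nb^2/m)^j\to0$, and that $P_\xi$ belongs to a given model with probability tending to one under both priors. If $a<1/2$ and $n^a|E_1v_\xi-E_0v_\xi|\to\infty$, then $n^{-a}$ is unattainable on that model.
\end{lemma}

\begin{proof}
The hypotheses imply that
\begin{equation}\label{eq:bm}
b^2/m=o(n^{-1}).
\end{equation}
Condition on the features, and suppose that $n_i$ observations fall in $Q_i$. Relative to $\mu_*$, the likelihood ratio of their outcomes is $\prod_r(1+\xi_iz_r)$, where
\[
z_r:=\frac{bB_i(U_r)\{Y_r-\mu_*(X_r)\}}{\mu_*(X_r)\{1-\mu_*(X_r)\}} .
\]
Under $\mu_*$, the $z_r$ are independent and centered, with variance at most $7b^2$, so products over distinct subsets are orthogonal. The average likelihood ratio under $\Pi_0$ is at least $1/2$, because of the atom at zero. The $\chi^2$ divergence of the two mixtures on $Q_i$ is therefore at most $8\sum_{r\ge j}\binom{n_i}r(7b^2)^r$.

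Given the features, the cubes are independent under each mixture, and $E\binom{n_i}r\le(2n/m)^r/r!$. Hence the Kullback--Leibler divergence between the two mixtures for the whole sample is $O\{M(nb^2/m)^j\}$, and their total variation distance tends to zero.

Changing one $\xi_i$ changes $\mu_\xi$ by at most $2b$ on a set of probability at most $2/m$. It thus changes the mean risk, $\Theta(G_\xi)=\frac12E|T_1-T_2|$ and $v_\xi$ by $O(b/m)$. By the Efron--Stein inequality and \eqref{eq:bm}, each has prior variance $o(n^{-1})$. Given an estimator, choose the prior whose mean of $v_\xi$ is nearer to it. Each error probability of this test is at most $\sup_PP\{|\hat v-\Phi(G_P)|>n^{-a}\}+o(1)$, while their sum is at least $1-o(1)$.
\end{proof}

In both constructions, we take $\lambda:=n^{-\theta}$, $\sigma:=\lambda^{\beta/j}/\log n$ and $b:=\lambda\sigma$, with $\theta$ and $j$ to be chosen.

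\medskip\noindent\emph{Part (a): construction.} Choose $\alpha/(2\alpha+d)<\theta<a/(2+2\beta)$. The hypothesis forces $\alpha<d/2$. Let $H$ be the reciprocal of an integer, let $A$ be an odd integer, and give the cubes side $h:=H/A$. If $\alpha\ge1$, take $A=1$ and $H\asymp\lambda^{1/\alpha}$. Otherwise take $H\asymp\lambda$ and $A\asymp\lambda^{1-1/\alpha}$. In both cases,
\[
h^\alpha\asymp\lambda,\qquad\lambda=O(H),\qquad m\asymp\lambda^{-d/\alpha},\qquad mH\to\infty .
\]
Since $n\lambda^2/m$ decays as a power of $n$, we can fix a multiple $j$ of four with $m(n\lambda^2/m)^j\to0$.

Divide $[0,1]$ into blocks of length $H$. Let $\varphi$ map each block onto itself by traversing it $A$ times at constant speed, alternately upward and downward, starting upward. Then $\varphi$ is continuous, and it is the identity if $\alpha\ge1$. If $\alpha<1$, then
\[
|\varphi(u)-\varphi(u')|\le\min\{A|u-u'|,\,2H+|u-u'|\}\le C|u-u'|^\alpha .
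\]
Put $\mu_*(u):=1/4+\varphi(u_1)/2$. Since $bh^{-\alpha}\to0$, all $\mu_\xi$ lie in a fixed ball of $C^\alpha$.

There are $mH$ cubes whose first coordinate lies in a given block. The function $\mu_*$ maps the uniform law on each of them to the uniform law on one common interval of length $H/2$, and these intervals tile $\mathcal I:=[1/4,3/4]$. Declare $\lfloor mH/2\rfloor$ of these cubes active, and let $\vartheta\in[1/2,2/3]$ be the inactive fraction. On active cubes, take the density of $U$ to be
\[
\varpi(u):=\{2+\varsigma\cos(\mu_*(u)/\lambda)\}/10,
\]
where $\varsigma\in\{-1,1\}$ is the sign of $\sum_i\int B_i^j\cos(\mu_*/\lambda)\,du$, chosen arbitrarily if this is zero.

Let $q_{i,\xi}$ be the density of the image of the measure $\varpi I_{Q_i}\,du$ under $\mu_*+b\xi B_i$, for scalar $\xi\in[-1,1]$. We claim that $q_{i,\xi}-q_{i,0}$ is smooth on $\mathbb R$, is supported in $\mu_*(Q_i)$, and satisfies
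\begin{equation}\label{eq:q}
|\partial_t^r\partial_\xi^l(q_{i,\xi}-q_{i,0})(t)|\le C_{r,l}\,(mH)^{-1}\lambda^{-r}\sigma^{\max(l,1)}.
\end{equation}
To see this, fix $u_2,\ldots,u_d$ and use $y:=\mu_*(u)/\lambda$ as a coordinate in place of $u_1$. The perturbed risk divided by $\lambda$ is $y+\sigma\xi\tilde B(y)$. Here $\tilde B$ vanishes near both endpoints, and its derivatives are bounded uniformly in $n$ because $\lambda=O(H)$. For large $n$, this map is a diffeomorphism of the interval onto itself. Its inverse has uniformly bounded derivatives of each positive order, jointly in its argument and in $\sigma\xi$. The weight $(2+\varsigma\cos y)/10$ also has bounded derivatives. The change of variables formula and integration over $u_2,\ldots,u_d$ give \eqref{eq:q}.

Let $\bar q:=\sum_iE_0q_{i,\xi_i}$. Since $\sum_iq_{i,0}\le3/10$, \eqref{eq:q} gives $\bar q\le1$ for large $n$. On inactive cubes, take
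\[
\varpi(u):=\{2-\bar q(\mu_*(u))\}/(2\vartheta).
\]
The inactive cubes then contribute the density $2-\bar q$ on $\mathcal I$ to the risk distribution. Thus $\varpi$ is a probability density with values in $[1/10,2]$, and
\[
p_\xi=2I_{\mathcal I}+f_\xi,\qquad f_\xi:=\sum_i(q_{i,\xi_i}-E_0q_{i,\xi_i}).
\]

\noindent\emph{Part (a): membership in the model.} At most $mH$ summands are nonzero at any point, so $\|f_\xi\|_\infty\le C\sigma\to0$. For $r=0,1$, moment matching, Taylor's theorem in $\xi$ and \eqref{eq:q} give $\lambda^r\|E_\iota f_\xi^{(r)}\|_\infty\le C\sigma^j=o(\lambda^\beta)$. By independence, \eqref{eq:bm} and $n^{-1}\le\lambda^{4+4\beta}$,
\[
\lambda^{2r}E_\iota\|f_\xi^{(r)}-E_\iota f_\xi^{(r)}\|_2^2\le\frac{C\sigma^2}{mH}\le\frac{Cb^2}{m\lambda^3}=o(\lambda^{2\beta}).
\]
Considering $|x|\ge\lambda$ and $|x|<\lambda$ separately shows that $\|f(\cdot+x)-f\|_2\le|x/\lambda|^\beta(2\|f\|_2+\lambda\|f'\|_2)$. Hence $\|f_\xi\|_{N^\beta}\to0$ in probability. Since $I_{\mathcal I}\in N^{1/2}$, we have $P_\xi\in\mathcal H_2^\beta$ with probability tending to one under both priors.

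\medskip\noindent\emph{Part (a): separation.} Let $\bar G_\iota:=E_\iota G_\xi$ and $D:=\bar G_1-\bar G_0$. The law $\bar G_0$ is uniform on $\mathcal I$. The law $\bar G_1$ is supported in $\mathcal I$ and has the same first two moments, because $j>2$. Therefore $\int(1-2\bar G_0)D=0$, and
\[
\Theta(\bar G_0)-\Theta(\bar G_1)=\|D\|_2^2 .
\]
Expanding $\cos(\mu_*/\lambda+\sigma\xi_iB_i)$ to order $j$, a multiple of four, gives
\[
\int\cos(t/\lambda)\,dD(t)=c_j\sigma^j\sum_i\int B_i^j\cos(\mu_*/\lambda)\,\varpi\,du+O(\sigma^{j+1})
\]
for a constant $c_j\ne0$. By the choice of $\varsigma$, the sum is at least $\frac1{10}\sum_i\int B_i^j\cos^2(\mu_*/\lambda)\,du$ in absolute value. This is bounded away from zero. Indeed, $M\asymp m$, and $B_i$ is bounded below on a subcube of fixed relative size, on which $\mu_*/\lambda$ is uniform over an interval of length at least $cH/\lambda\ge c'$. Integration by parts bounds the left side by $\lambda^{-1}\|D\|_2$ in absolute value. Hence $\|D\|_2\ge c\lambda\sigma^j$.

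Next, $E_\iota\Theta(G_\xi)=\Theta(\bar G_\iota)-\int\mathrm{var}_\iota\,G_\xi(t)\,dt$. At most $mH$ of the $\xi_i$ affect $G_\xi(t)$. Each does so by at most $P\{U\in Q_i,|\mu_*(U)-t|\le b\}\le Cb/(mH)$. The variance term is therefore $O\{b^2/(mH)\}=o\{(n\lambda)^{-1}\}=o(n^{-1/2})$. Finally, the mean risk has expectation $1/2$ and variance $o(n^{-1})$ under both priors. By the formula in Example 4,
\[
E_0v_\xi-E_1v_\xi=2\|D\|_2^2+o(n^{-1/2})\ge c\lambda^{2+2\beta}(\log n)^{-2j}.
\]
Since $(2+2\beta)\theta<a$, Lemma~\ref{lem:test} proves (a).

\medskip\noindent\emph{Part (b): construction.} Choose $j$ with $\alpha/d<(1+\beta/j)/\{2+2\beta+1/(j-1)\}$. Let $\chi$ be a smooth density supported in $[-1,1]$ with $\chi^{(j-2)}(0)\ne0$. Take
\[
m\asymp\lambda^{-(1+\beta/j)d/\alpha},\qquad M:=\lfloor\lambda m/\|\chi\|_\infty\rfloor .
\]
Then $M\to\infty$ because $\alpha<d/2$, and $bm^{\alpha/d}\to0$, so the perturbation has vanishing $C^\alpha$ norm. Moreover, $M(nb^2/m)^j$ is at most a constant times $n$ raised to the power
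\[
j-\theta\{1+2(j+\beta)+(j-1)(1+\beta/j)d/\alpha\}.
\]
At $\theta=\theta_*$, this equals $\theta_*(j-1)\{2+2\beta+1/(j-1)-(1+\beta/j)d/\alpha\}<0$. Fix $\theta<\theta_*$ at which it is still negative.

Let $U$ be uniform and $\mu_*(u,w):=w$. Fix a smooth density $p_*$ supported in $[1/5,4/5]$ with $p_*\ge1$ on $[1/4,3/4]$, and define
\[
q_\xi(t):=\int_{[0,1]^d}\chi_\lambda\{t-\tfrac12-b\xi B(u)\}\,du,\qquad\bar q:=\int q_\xi\,d\Pi_0(\xi).
\]
Given $U$, let $W$ have density $\chi_\lambda(\cdot-1/2)$ on active cubes, and density $\{p_*-(M/m)\bar q\}/(1-M/m)$ on the others. The latter is nonnegative for large $n$ by the choice of $M$. The risk density is
\[
p_\xi=p_*+f_\xi,\qquad f_\xi:=\frac1m\sum_{i=1}^M(q_{\xi_i}-\bar q).
\]

\noindent\emph{Part (b): membership and separation.} We have $|\partial_t^r\partial_\xi^lq_\xi|\le C_{r,l}\lambda^{-1-r}\sigma^l$. For $0\le r\le\lceil\beta\rceil$, moment matching gives $\|E_\iota f_\xi^{(r)}\|_\infty\le C\lambda^{-r}\sigma^j=o(\lambda^{\beta-r})$. The next derivative is bounded by a power of $n$, so Hoeffding's inequality on a grid of polynomial size gives
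\[
\|f_\xi^{(r)}-E_\iota f_\xi^{(r)}\|_\infty=O_P\left\{\frac{\sigma(M\log n)^{1/2}}{m\lambda^{1+r}}\right\}=O_P\left\{\lambda^{-r-3/2}\Big(\frac{b^2\log n}m\Big)^{1/2}\right\}=o_P(\lambda^{\beta-r}).
\]
The last step uses \eqref{eq:bm} and $n^{-1/2}\le\lambda^{2+\beta}$. Interpolating between $r=\lceil\beta\rceil-1$ and $r=\lceil\beta\rceil$ shows that $\|f_\xi\|_{C^\beta}\to0$ in probability. Thus $P_\xi\in\mathcal H_\infty^\beta$ with probability tending to one.

The function $\Psi(x):=\int|t+x|\chi(t)\,dt$ satisfies $\Psi''(x)=2\chi(-x)$, so $\Psi^{(j)}(0)\ne0$. Since $\max(v,1-v)=1/2+|v-1/2|$, Taylor's theorem gives
\[
|E_1v_\xi-E_0v_\xi|=\frac{M\lambda}m\left|\iint\Psi\{\sigma\xi B(u)\}\,du\,d(\Pi_1-\Pi_0)(\xi)\right|\asymp\lambda^2\sigma^j=\lambda^{2+\beta}(\log n)^{-j}.
\]
Lemma~\ref{lem:test} applies with any $a\in((2+\beta)\theta,1/2)$. \qed

\section{Additional technical details}

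\subsection{Verification of conditions (A1) and (A2') for the examples}\label{sec:verify}

For a Lipschitz function $g$ and $G\in\mathcal G$, integration by parts gives $|\int g\,d(G-G_0)|\le\sqrt3\,\|g'\|_\infty\|G-G_0\|_2$. We may continue $g$ affinely outside $[-1,2]$ without changing this integral. Hence any twice continuously differentiable function of finitely many integrals $\int g\,dG$, each with $g'$ of bounded variation, satisfies (A1). This covers Examples 1, 2, 3 and 5.

In Examples 1 and 2, $w_0$ is a smooth function restricted to $[-1,2]$, and so belongs to $N^{1/2}$. In Example 5, the remainder is zero, $g$ is $2\|S\|_\infty$-Lipschitz, and $\nu_0$ is nonnegative with mass at most $4\|S\|_\infty$.

For Example 4, let $g'=2G_0-1$. Then
\[
\Theta(G)-\Theta(G_0)=\int g\,d(G-G_0)-\|G-G_0\|_2^2 .
\]
Since $\Phi$ is a smooth function of $(\Theta,\pi)$ near the truth, (A1) holds with $w_0=p_0/\{\pi_0(1-\pi_0)\}$.

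\subsection{Proof of Proposition \ref{prop}}

Let $1\le m\le n/\log^2n$, and let $P'$ be the empirical distribution of the training fold. Partition $[0,1]^d$ into $m':=\lceil m^{1/d}\rceil^d\asymp m$ cubes. For a cube $Q$, let $b_Q(u)$ be the vector of monomials of degree less than $\alpha$ in the coordinates that rescale $Q$ to the unit cube, multiplied by $I_Q(u)$. Put
\[
\Gamma_Q:=m'P'(b_Qb_Q^\top),\qquad r_Q:=m'P'\{b_Q(U)(Y-W)\}.
\]
The bounds on the density of $U$ give $E\Gamma_Q\succeq2c\,\mathrm{Id}$ and $m'P_0(U\in Q)\le C$. Let $\Gamma_Q^+$ be the Euclidean projection of $\Gamma_Q$ onto the convex set $\{\Gamma\succeq c\,\mathrm{Id}\}$. Let $r_Q^+$ be the projection of $r_Q$ onto the centered ball of radius $2C\sup|b_Q|$. For $u\in Q$, define
\[
\hat\mu^m(u,w):=w+b_Q(u)^\top(\Gamma_Q^+)^{-1}r_Q^+ .
\]
This is a bounded Lipschitz function of $(\Gamma_Q,r_Q)$.

\emph{Bias.} The event $\{\Gamma_Q\succeq c\,\mathrm{Id},\ m'P'(U\in Q)\le2C\}$ depends only on the $U_i$. By Bernstein's inequality, it fails with probability at most $C'e^{-c'n/m}$, which is smaller than any power of $n$. On this event neither projection acts. Given the $U_i$, the mean of $\hat\mu^m-w$ is then the least-squares fit to $\eta_{P_0}$. This fit reproduces the Taylor polynomial of $\eta_{P_0}$ on $Q$ and is a bounded operator in the supremum norm. Hence the bias is $O(m^{-\alpha/d})$, which gives (B2).

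\emph{Stability.} Let $F$ be a function of independent observations, and let $F_i$ be its value when the $i$th is replaced by an independent copy. For $q\ge2$, Theorem 2 of \citet{boucheron} implies that
\[
\|F-EF\|_{(q)}^2\le C_q\Big\|\sum_i(F-F_i)^2\Big\|_{(q/2)}.
\]
A replacement changes $\hat\mu^m$ by at most $Cm/n$, and only on the cubes containing the old and new points. Let $n_Q$ count the old and new points in $Q$, so that $\|n_Q\|_{(q/2)}\le C_qn/m$. For $F=\hat\mu^m(x)$, the sum of squares is at most $C(m/n)^2n_Q$, with $Q$ the cube containing $u$. For $F=P_0(h\hat\mu^m)$, it is at most
\[
C(m/n)^2\sum_Qn_Q\{P_0(|h|I_Q)\}^2\le Cmn^{-2}\sum_Qn_QP_0(h^2I_Q).
\]
Minkowski's inequality gives both parts of (B3).

\emph{Rate of convergence.} Take $m=n^{d/(2\alpha+d)}$. On each cube, a polynomial of fixed degree is bounded by a constant times its maximum absolute value over a fixed finite grid. The bounds above and a union bound therefore give $\|\hat\mu^m-\mu_0\|_\infty=O_P(m^{1/q}n^{-\alpha/(2\alpha+d)})$ for every $q$. Truncating to $[0,1]$ yields a pilot satisfying (B1). \qed

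\subsection{Properties of the threshold $\gamma^*(\beta)$}\label{sec:gamma}

The term $j=2$ equals $(2+\beta)/(6+4\beta)>1/4$. For $\beta>0$, every term is at most $(1+\beta/2)/(2+2\beta)<1/2$. The difference between the terms indexed by $2$ and by $j\ge3$ has the sign of
\[
\frac1{j-1}-1+\beta\left\{1+\frac1{2(j-1)}-\frac3j\right\}+\beta^2\left(1-\frac2j\right).
\]
This increases with $\beta$, and at $\beta=1$ it equals $1+3/(2j-2)-5/j>0$. Hence $\gamma^*(\beta)=(2+\beta)/(6+4\beta)$ for $\beta\ge1$.

\end{document}
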